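# Slow turnpikes in an eigenvalue optimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaminer, Kriecherbauer, Grüne and Margaliot showed that the $n+1$ parameters minimizing the Perron root of a tridiagonal matrix under a budget constraint approach a common value exponentially fast away from the two ends. We replace the Perron root by an arbitrary unitarily invariant norm. The turnpike persists: for every $q>1$, the $\ell^q$ distance of the optimal vector from the all-ones vector is bounded by a constant depending only on $q$. This fails for $q=1$. For the trace norm, the optimal parameters alternate with amplitude asymptotic to $1/(d\ln d)$ at distance $1\ll d\ll n$ from an end, and their $\ell^1$ distance from the constant vectors is $2\ln\ln n+O(1)$. For the Schatten $p$-norm, the turnpike is exponential if and only if $p$ is an even integer or $p=\infty$. For every other $p>1$ we find the exact asymptotics, of order $d^{-p}$. The exponential turnpike also fails for the sum of the $k$ largest eigenvalues, for every fixed $k\ge2$.

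## I. Introduction

An optimal solution has a turnpike structure if it stays near a constant value except in short initial and final segments. This is a classical theme in optimal control [3]. Kaminer et al. [1] found such a structure in the minimization of the Perron root of a tridiagonal matrix, and proved that the optimal parameters approach their bulk value at an exponential rate. Massas et al. [2] extended this to several chains that share one budget.

The Perron root of this matrix is its operator norm. The convexity and the cyclic symmetry that explain the turnpike intuitively in [1] are shared by all unitarily invariant norms. It is therefore natural to ask how much of the result holds for these norms. We show that a weak turnpike always holds, with constants independent of the norm, and that it is close to the best possible general statement. The slow example is the trace norm. In the mechanical application of [1], this means minimizing the sum of the characteristic frequencies instead of the largest one.

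We are not aware of earlier work on this problem for other norms, but related phenomena are known. The trace norm of a tridiagonal matrix enters the Su–Schrieffer–Heeger energy with the opposite sign. There it causes dimerization [6], and Gontier, Kouande and Séré [7] proved exponential convergence of critical points to the dimerized states, using a spectral gap. Our problem has no such gap. Alternating boundary terms, or Friedel oscillations, are familiar for open chains with prescribed uniform couplings [8], whereas here the couplings are the unknowns. Our optimality conditions also resemble Freud's equations for orthogonal polynomials. For the weights $e^{-|x|^\beta}$, Kriecherbauer and McLaughlin [9] found oscillating corrections to the recurrence coefficients, with a logarithmic factor at $\beta=1$. Their analysis starts from an explicit weight, which is not available here.

The proof in [1] reduces the optimality conditions to a map of the plane. For the trace norm, each condition involves all the parameters. We first obtain a rough bound from a cutoff inequality of Caccioppoli type. We then sharpen it using Coulson's integral formula [10] and the monomer–dimer model [11].

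Section II formulates the problem, Section III states the results, and Section IV proves them. Section V discusses what remains open.

We write $\langle h\rangle:=\frac1{2\pi}\int_0^{2\pi}h(\varphi)\,d\varphi$. For a sequence $K$ on $\mathbb Z$, its symbol is $\hat K(\xi):=\sum_jK_je^{-\mathrm ij\xi}$, and $\|K\|_q$ is its $\ell^q$ norm. Convolution is denoted by $*$, and its unit by $\delta$. The operator $\Delta$ on $\ell^2(\mathbb Z)$ has entries $\Delta_{j,j\pm1}=1$ and zeros elsewhere, so that $f(\Delta)_{j,j+1}=\langle f(2\cos\varphi)\cos\varphi\rangle$. The positive constants $C,c$ may change from line to line, and never depend on $n$ or on an index.

## II. Eigenvalue optimization problem

Let $n\ge1$ and $\lambda=(\lambda_0,\dots,\lambda_n)\in\mathbb R^{n+1}_{>0}$. Let $B(\lambda)$ be the symmetric tridiagonal matrix with rows and columns indexed by $0,\dots,n+1$, zero diagonal, and
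$$B(\lambda)_{i,i+1}=\lambda_i^{-1/2},\qquad i=0,\dots,n.$$
Its eigenvalues $\sigma_1>\sigma_2>\cdots$ are simple. Conjugation by $\operatorname{diag}((-1)^j)$ maps $B(\lambda)$ to $-B(\lambda)$. Hence the spectrum is symmetric about zero, and every even function of $B(\lambda)$ has vanishing $(i,i+1)$ entries.

A matrix norm $\mathcal N$ is *unitarily invariant* if it depends only on the singular values.

**Problem 1.** Given a unitarily invariant norm $\mathcal N$, minimize $\mathcal N(B(\lambda))$ over $\lambda\in\mathbb R^{n+1}_{>0}$ subject to $\sum_{i=0}^n\lambda_i\le n+1$.

**Remark 2.** A minimizer exists, since the objective tends to infinity when some $\lambda_i\to0$. By scaling, it uses the entire budget. In the variables $\omega_i=\lambda_i^{-1/2}$ the objective is convex and the constraint function is strictly convex. The midpoint of two distinct minimizers would thus be a minimizer that does not use the entire budget. So the minimizer $\bar\lambda$ is unique, and therefore $\bar\lambda_i=\bar\lambda_{n-i}$.

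We write $\bar B:=B(\bar\lambda)$. The distance of the index $i$ from the ends is
$$d_i:=\min\{i+1,\;n+1-i\}.$$
A family of problems, one for each $n$, has an *exponential turnpike* if there are numbers $b_n$ such that $|\bar\lambda_i-b_n|\le Ce^{-cd_i}$ for all $n$ and $i$.

For the operator norm, Problem 1 is the maximization of the production rate in the ribosome flow model [4]. The main theorem of [1] gives, for $n\ge36$,
$$0<4/\sigma_1(\bar B)^2-\bar\lambda_i<2^{-i},\qquad 0\le i\le n/2. \tag{1}$$

Other norms arise for a linear chain of masses and springs [1], [5]. There $n$ is odd, the $\lambda_i$ are the mass-to-stiffness ratios of adjacent mass–spring pairs, and the nonnegative eigenvalues of $B(\lambda)$ are the characteristic frequencies. The Schatten norm $\|B\|_{S_p}:=(\sum_j|\sigma_j|^p)^{1/p}$ measures their $p$th powers. The trace norm, $p=1$, is twice their sum. For $2k\le n+2$, the sum of the $2k$ largest singular values equals $2(\sigma_1+\dots+\sigma_k)$, so Problem 1 also covers the sum of the $k$ largest frequencies.

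**Example 3.** Let $n=3$. For symmetric $\lambda$, the positive eigenvalues are $\omega_0$ and $(\omega_0^2+2\omega_1^2)^{1/2}$. When their sum is minimal, their ratio solves $x^3=x^2+x+1$. This gives $\bar\lambda\approx(1.0874,\,0.9126,\,0.9126,\,1.0874)$ for the trace norm. For the Perron root the solution is approximately $(0.8284,\,1.1716,\,1.1716,\,0.8284)$ [1].

## III. Main results

The first result holds for every norm.

**Theorem 4.** For every $n\ge1$ and every unitarily invariant norm there is $a>0$ such that
$$\sum_{i:\,d_i\ge m}\Big(\frac{\bar\lambda_i}{a}-1\Big)^2\le\frac8m\qquad\text{for all }m\in\mathbb N, \tag{2}$$
and $|a-1|\le C\ln(n+2)/(n+1)$ with an absolute constant $C$. For every $q>1$,
$$\sum_{i=0}^n|\bar\lambda_i-1|^q\le C_q, \tag{3}$$
where $C_q$ depends only on $q$.

To describe the solution for the Schatten norms, let $m_r:=\langle|2\cos\varphi|^r\rangle=\Gamma(r+1)/\Gamma(r/2+1)^2$ for $r>-1$, and define
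$$R_i(y):=\frac{e^{-(i+1)y}+(-1)^ne^{-(n+1-i)y}}{1+(-1)^ne^{-(n+2)y}},\qquad H_p(i):=\int_0^\infty R_i(y)\,y^{p-1}dy .$$
For $i\le n/2$ and $d=i+1$ we have $0\le R_i(y)\le2e^{-dy}$. If $d\le(n+2)/4$, then also $R_i(y)\ge e^{-dy}/2$, so $H_p(i)$ is of order $d^{-p}$. Moreover, $d^pH_p(i)\to\Gamma(p)$ as $d/n\to0$. For $p=1$ the integral is elementary:
$$H_1(i)=\frac{\pi}{n+2}\csc\frac{\pi d}{n+2}\quad(n\text{ even}),\qquad H_1(i)=\frac{\pi}{n+2}\cot\frac{\pi d}{n+2}\quad(n\text{ odd}).$$

**Theorem 5.** Fix $1\le p<\infty$, let $\bar\lambda$ be optimal for the Schatten $p$-norm, and set
$$a:=\big((n+1)\,m_p/\|\bar B\|_{S_p}^p\big)^{2/(p+2)}.$$
For $0\le i\le n/2$, write $d:=i+1$ and $L:=\ln(d+1)$. The following hold, with constants depending only on $p$.

(a) If $p=1$, then
$$\frac{\bar\lambda_i}{a}-1=(-1)^i\,\frac{H_1(i)}{L}+O\Big(\frac1{d\,L^{13/12}}\Big).$$

(b) If $p>1$ is not an even integer, then
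$$\frac{\bar\lambda_i}{a}-1=(-1)^i\,\frac{p\,\sin(\pi p/2)}{\pi(3p-2)\,m_{p-2}}\,H_p(i)+O\Big(\frac1{d^p\,L^{1/(2p+10)}}\Big).$$

(c) If $p$ is an even integer, then $|\bar\lambda_i/a-1|\le Ce^{-cd}$.

**Corollary 6.** The Schatten $p$-norm problem has an exponential turnpike if and only if $p\in\{2,4,6,\dots\}\cup\{\infty\}$. For the trace norm, as $n\to\infty$,
$$\min_{b\in\mathbb R}\sum_{i=0}^n|\bar\lambda_i-b|=2\ln\ln n+O(1).$$

The exponential rate is lost even if only one more eigenvalue is added to the objective.

**Theorem 7.** Fix $k\ge2$, and let $\bar\lambda$ minimize $\sigma_1+\dots+\sigma_k$ under the constraint in Problem 1. There are $\varepsilon,c>0$, depending on $k$, such that for all sufficiently large $n$,
$$\max\{|\bar\lambda_i-\bar\lambda_j|:\ d_i,d_j\ge\varepsilon n\}\ge c/n^2 .$$
In particular, this problem has no exponential turnpike.

These results have three consequences.

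First, by (3), at most $C_q\varepsilon^{-q}$ indices satisfy $|\bar\lambda_i-1|\ge\varepsilon$. So the turnpike property of optimal control, in the form stated in [1], holds uniformly over all unitarily invariant norms.

Second, Theorem 4 leaves little room for improvement. By Corollary 6, the range $q>1$ in (3) is exact, even if the turnpike value may depend on $n$. By Theorem 5(a), for the trace norm the sum in (2) is at least $c/(m\ln^2m)$ when $m$ is large and $n\ge8m$. Since the deviations alternate, this holds for every choice of $a$.

Third, the shape of the solution changes. For the Perron root, the optimal parameters increase up to the middle of the chain [5]. In cases (a) and (b) they oscillate throughout the range $C\le d\le n/4$.

## IV. Proofs

### A. Proof of Theorem 4

We begin with the optimality conditions.

**Lemma 8.** There are $\alpha>0$ and a continuous, odd, nondecreasing function $f$ such that
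$$f(\bar B)_{i,i+1}=\alpha\bar\lambda_i^{3/2},\qquad i=0,\dots,n. \tag{4}$$
For the Schatten $p$-norm with $1\le p<\infty$, Eq. (4) holds with $f(x)=\operatorname{sgn}(x)|x|^{p-1}$ and some $\alpha>0$.

*Proof.* In the variables $\omega_i$, the problem is convex and strictly feasible. The Karush–Kuhn–Tucker conditions give $\alpha\ge0$ and a symmetric matrix $P$ with $P_{i,i+1}=\alpha\bar\lambda_i^{3/2}$, such that $\operatorname{tr}(PX)\le\mathcal N(X)$ for all symmetric $X$, with equality at $X=\bar B$. The equality forces $\alpha>0$.

Thus $\bar B$ maximizes $\operatorname{tr}(PX)$ among its orthogonal conjugates. Differentiating along this set shows that $P$ commutes with $\bar B$. Exchanging two eigenvectors shows that $P=f(\bar B)$ with $f$ nondecreasing on the spectrum. Replacing $f$ by its odd part does not affect (4). We extend $f$ by linear interpolation, and by constants beyond the extreme eigenvalues. The last statement follows from the equality case of Hölder's inequality. ∎

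The next lemma compares a solution of (4) with the constant solution on the infinite chain.

**Lemma 9.** Let $f$ be odd and nondecreasing, with $\mu:=f(\Delta)_{0,1}>0$. Suppose that $f(B(\lambda))_{i,i+1}=\mu\lambda_i^{3/2}$ for $i=0,\dots,n$. Then $1/6<\lambda_i<5/2$ for all $i$, and $\sum_{d_i\ge m}(\lambda_i-1)^2\le8/m$ for all $m\in\mathbb N$.

*Proof.* Let $v^r$ be orthonormal eigenvectors of $B=B(\lambda)$, extended by zero to $\mathbb Z$. Let $\chi=\operatorname{diag}(\chi_0,\dots,\chi_{n+1})$. Since $f$ is nondecreasing, each operator $(f(\sigma_r)-f(\Delta))(\sigma_r-\Delta)$ is positive semidefinite. Evaluate its quadratic form at $\chi v^r$ and sum over $r$. We have $(f(\Delta)\Delta)_{jj}=2\mu$ and $(f(B)B)_{jj}=\mu(\lambda_{j-1}+\lambda_j)$, where $\lambda_{-1}=\lambda_{n+1}:=0$. Dividing by $\mu$ gives
$$0\le\chi_0^2+\chi_{n+1}^2+\sum_{i=0}^n\Big[(\chi_i^2+\chi_{i+1}^2)(\lambda_i+1)-2\chi_i\chi_{i+1}(\lambda_i^{3/2}+\lambda_i^{-1/2})\Big].$$
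With $\psi(x):=(x^{3/2}-1)(1-x^{-1/2})\ge0$, this reads
$$2\sum_i\chi_i\chi_{i+1}\psi(\lambda_i)\le\chi_0^2+\chi_{n+1}^2+\sum_i(\chi_i-\chi_{i+1})^2(\lambda_i+1). \tag{5}$$

Taking all $\chi_j=1$ gives $\psi(\lambda_i)\le1$, hence $1/6<\lambda_i<5/2$. On this interval, $\psi(x)\ge3(\sqrt x-1)^2\ge\frac49(x-1)^2$. Now take $\chi_j=\min\{1,(j+1)/m,(n+2-j)/m\}$. Then $\chi_i=\chi_{i+1}=1$ whenever $d_i\ge m$, and the right-hand side of (5) is at most $7/m$. The claim follows, as $\frac94\cdot\frac72<8$. ∎

To prove Theorem 4, take the continuous function $f$ from Lemma 8. The quantity $\langle f(2a^{-1/2}\cos\varphi)\cos\varphi\rangle$ is continuous and nonincreasing in $a$, and is positive for small $a$. So it equals $\alpha a^{3/2}$ for some $a>0$. Lemma 9, applied to $\lambda=\bar\lambda/a$ and $x\mapsto f(a^{-1/2}x)$, gives (2).

For $1\le q\le2$, Hölder's inequality gives
$$\sum_{2^l\le d_i<2^{l+1}}|\lambda_i-1|^q\le C\,2^{l(1-q)}.$$
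We have $\sum_i\lambda_i=(n+1)/a$, so $1/6<1/a<5/2$, and the case $q=1$ yields the bound on $|a-1|$. Summing over $l$ and using this bound gives (3) for $1<q\le2$. Larger $q$ follow because the $\bar\lambda_i$ are bounded. ∎

### B. A representation by random matchings

In Sections IV-B to IV-F, we fix $p$ and let the constants depend on it. Put
$$f(x):=\operatorname{sgn}(x)|x|^{p-1},\qquad\mu:=m_p/2=f(\Delta)_{0,1},\qquad\lambda:=\bar\lambda/a,\qquad u_j:=-\ln\lambda_j,$$
with $a$ as in Theorem 5, and let $B:=B(\lambda)$. For an odd function $g$, define $F_j[g]:=e^{u_j/2}g(B)_{j,j+1}$.

By (4), $\|\bar B\|_{S_p}^p=2\alpha(n+1)$. The choice of $a$ therefore turns (4) into
$$F_j[f]=\mu e^{-u_j},\qquad j=0,\dots,n. \tag{6}$$
So Lemma 9 applies, and gives
$$-\ln(5/2)<u_j<\ln6,\qquad\sum_{d_j\ge m}u_j^2\le C/m. \tag{7}$$

Let $g_t(x):=x/(x^2+t^2)$ and $\gamma:=\frac2\pi\sin(\pi p/2)$. We claim that
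$$f=g+\gamma\int_0^1g_t\,t^{p-1}dt, \tag{8}$$
where $g$ is odd and analytic in the strip $|\operatorname{Im}x|<1$. For even $p$, take $g=f$. For $2l<p<2l+2$ with $l$ an integer, use the identity
$$f(x)=(-1)^l\gamma\int_0^\infty x^{2l}g_t(x)\,t^{p-2l-1}dt.$$
The part $t>1$ is analytic in the strip, and $(x^{2l}-(-t^2)^l)g_t(x)$ is a polynomial. This proves (8).

View $0,\dots,n+1$ as the vertices of a path in which edge $j$ joins $j$ and $j+1$. Give a matching the weight $t$ for each unmatched vertex and $e^{u_j}$ for each edge $j$ that it contains. The total weight is $Z=\det(tI+\mathrm iB)$, since both sides obey the same three-term recursion. Thus $Z^2=\det(t^2I+B^2)$.

Choose a random matching with probability proportional to its weight, and let $\eta_j$ be the indicator of edge $j$. The sequence $(\eta_j)$ is a Markov chain, and
$$\rho_j(t):=\mathbb P(\eta_j=1)=\partial_{u_j}\ln Z=F_j[g_t].$$

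Call the model with $u=0$ *free*. Write $t=2\sinh\theta$ and $\zeta:=-e^{-2\theta}$. A free path with $\ell$ vertices has total weight
$$Z^0_\ell=\frac{e^{(\ell+1)\theta}(1-\zeta^{\ell+1})}{2\cosh\theta}. \tag{9}$$
For $0<t\le1$, this gives $c\min\{1,t\ell\}e^{\ell\theta}\le Z_\ell^0\le e^{\ell\theta}$, and $Z^0_\ell\ge e^{\ell\theta}/2$ for even $\ell$. Consequently, in a free path with $\ell\ge1$ vertices and for any set $V$ of vertices,
$$\mathbb P(\text{all of }V\text{ unmatched})\le\frac{Ct^{|V|}}{\min\{1,t\ell\}},\qquad\mathbb P(\text{no vertex unmatched})\le Ce^{-ct\ell}. \tag{10}$$

In the middle of a long free path, $\eta$ converges to a stationary chain. By (9), its mean and covariance are
$$\rho^*(t)=\frac{1-\tanh\theta}{2}=g_t(\Delta)_{0,1},\qquad c_t(j)=\frac{\zeta^{|j|}}{4+t^2}.$$
Summing the geometric series gives
$$\hat c_t(\pi+\xi)=\frac{t}{\sqrt{4+t^2}}\cdot\frac1{t^2+z},\qquad z:=2-2\cos\xi. \tag{11}$$

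The next lemma uses a disagreement coupling, as in [12].

**Lemma 10.** Consider a path with arbitrary edge weights. Let $0<t\le1$, and suppose that $j<k$ and $\sum_{l=j}^k|u_l|\le A$. The following hold, with constants depending on $A$.

(a) Each vertex $v$ with $j+1<v<k$ is unmatched with probability at most $C(t+1/(k-j))$.

(b) The conditional laws of $(\eta_l)_{l\ge k}$ given $\eta_j=0$ and given $\eta_j=1$ are within $Ce^{-ct(k-j)}$ in total variation. The same holds with left and right exchanged.

*Proof.* Given $\eta_j$ and $\eta_k$, the edges between them form a random matching of a path with between $k-j-2$ and $k-j$ vertices. Its law has density at most $e^A$ with respect to the free law. So (a) follows from (10).

For (b), run the two conditioned chains independently until they first agree, and identically afterwards. Adjacent edges cannot both belong to a matching. Hence, if the chains disagree on all of $j,\dots,k$, then both alternate there, and none of the vertices $j+1,\dots,k$ is unmatched. By (10), this has probability at most $Ce^{-ct(k-j)}$. ∎

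### C. Local linearization

Fix $i\le n/2$, and let $d=i+1$ and $L=\ln(d+1)$. We assume that $d$ exceeds a large constant. For smaller $d$, the asserted bounds on $u_i$ follow from (7). By symmetry, bounds for $i\le n/2$ extend to all indices.

Let $J:=\{j:|j-i|\le d/2\}$. Let $\tilde u$ equal $u$ on $J$ and zero elsewhere, and put $M:=\|\tilde u\|_\infty$. On $J$ we have $d/2\le d_j\le3d/2$. So (7) gives
$$\|\tilde u\|_2^2\le C/d,\qquad\|\tilde u\|_1\le C. \tag{12}$$

We linearize the two parts of (8) separately. Write $g[x,y]:=(g(x)-g(y))/(x-y)$, with $g[x,x]:=g'(x)$.

**Lemma 11.** Let $g$ be odd and analytic near $[-5,5]$. There is an exponentially decaying sequence $G[g]$ such that, for $|j-i|\le d/4$,
$$F_j[g]=g(\Delta)_{0,1}+(G[g]*\tilde u)_j+O(M^2+e^{-cd}),$$
with constants depending on $g$. Its symbol is
$$\widehat{G[g]}(\xi)=\tfrac12g(\Delta)_{0,1}+\big\langle g[2\cos(\varphi+\tfrac\xi2),2\cos(\varphi-\tfrac\xi2)]\cos^2\varphi\big\rangle. \tag{13}$$
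Moreover, $G[g_t]=c_t$.

*Proof.* For $u$ in the range (7), the operator norm of $B$ is less than $2\sqrt6<5$. The Chebyshev expansion gives $g=\sum_kP_k$, where $P_k$ is an odd polynomial of degree at most $k$ and $|P_k|\le Ce^{-ck}$ on a fixed complex neighborhood of $[-5,5]$.

The quantity $F_j[P_k]$ depends only on the $u_l$ with $|l-j|\le k$. By Cauchy's formula, it and its first two derivatives in $u$, measured in the supremum norm, are $O(e^{-ck})$. Discard the terms with $k\ge d/4$ and apply Taylor's formula to the others. This gives the expansion, with $G[g]_{j-l}=\partial F_j[g]/\partial u_l$ evaluated at $u=0$ on the infinite chain.

For (13), perturb in the direction $u_l=e^{\mathrm i\xi(l+1/2)}$. The first-order change in $\Delta$ maps the wave $e^{\mathrm i\varphi l}$ to $\cos(\varphi+\xi/2)e^{\mathrm i(\varphi+\xi)l}$. The first-order change in $g(\Delta)$ acts in the same way, with the additional factor $g[2\cos(\varphi+\xi),2\cos\varphi]$. This is immediate for monomials and extends by linearity. Taking the $(j,j+1)$ entry and shifting $\varphi$ by $\xi/2$ gives the second term of (13). The first term comes from the factor $e^{u_j/2}$.

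Finally, $G[g_t]_{j-l}$ and $c_t(j-l)$ are both the limit of $\partial\rho_j/\partial u_l=\operatorname{Cov}(\eta_j,\eta_l)$ in the middle of a long free path. ∎

**Lemma 12.** Uniformly for $0<t\le1$ and $|j-i|\le d/4$,
$$\rho_j(t)=\rho^*(t)+(c_t*\tilde u)_j+O\Big(\min\Big\{\frac{M^2}{t^2},\frac1{dt}\Big\}+e^{-ctd}\Big).$$

*Proof.* Multiply $u$ on $J$ by a parameter in $[0,1]$, leave it unchanged elsewhere, and apply Taylor's formula in this parameter. The first derivative of $\rho_j$ is $\sum_k\tilde u_k\operatorname{Cov}(\eta_j,\eta_k)$. The second is the corresponding double sum of third centered moments.

By (12), Lemma 10(b) applies on every subinterval of $J$. Apply it across the larger of the two gaps between $j,k,l$. This bounds the third centered moment of $\eta_j,\eta_k,\eta_l$ by $Ce^{-ct(|j-k|+|j-l|)}$. So the remainder is at most
$$C\Big(\sum_k|\tilde u_k|e^{-ct|j-k|}\Big)^2\le C\min\Big\{\frac{M^2}{t^2},\frac1{dt}\Big\},$$
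where the second bound uses the Cauchy–Schwarz inequality and (12).

At parameter zero, the chain and the stationary free chain have the same conditional law on $J$, given the two adjacent edges. By Lemma 10(b), their laws on $\{k:|k-i|\le3d/8\}$ are therefore within $O(e^{-ctd})$. For the remaining $k\in J$, both $\operatorname{Cov}(\eta_j,\eta_k)$ and $c_t(j-k)$ are $O(e^{-ctd})$. Since $\|\tilde u\|_1\le C$, the terms of order zero and one are as claimed. ∎

Now suppose that $p$ is not an even integer. Let $4\le\Lambda\le L^2$ be a parameter, and put $\tau:=\Lambda/d$. We linearize only for $t\ge\tau$. With $g$ from (8), define
$$K^\tau:=\mu\delta+G[g]+\gamma\int_\tau^1c_t\,t^{p-1}dt,\qquad S_j:=(-1)^j\gamma\int_0^\tau(\rho_j(t)-\rho^*(t))\,t^{p-1}dt .$$
Subtract the identity $f(\Delta)_{0,1}=\mu$ from (6), and use (8) and Lemmas 11 and 12. This gives
$$(K^\tau*\tilde u)_j=-(-1)^jS_j+O(\mathcal E),\qquad|j-i|\le d/4, \tag{14}$$
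where
$$\mathcal E:=M^2+\int_\tau^1\min\Big\{\frac{M^2}{t^2},\frac1{dt}\Big\}t^{p-1}dt+d^{-p}e^{-c\Lambda}.$$

The sequence $S_j$ varies slowly. Indeed, $1-\rho_{j-1}-\rho_j$ is the probability that vertex $j$ is unmatched. By Lemma 10(a), $|\rho_{j-1}+\rho_j-2\rho^*|\le C(t+1/d)$. Hence
$$|S_j|\le C\tau^p,\qquad|S_j-S_i|\le C\tau^p\min\{1,\tau|j-i|\},\qquad|j-i|\le d/4. \tag{15}$$

### D. Inverting the linearization

We use two standard results.

- Wiener's lemma [13]: for $s\ge0$, a sequence in the convolution algebra with norm $\sum_k(1+|k|)^s|K_k|$ is invertible in this algebra if its symbol has no zeros.
- The reciprocal of a Stieltjes function is a complete Bernstein function [14, Thms. 6.2 and 7.3]. In particular, let $\Phi(z)=\mu+\int(z+b)^{-1}\varrho(db)$, where $\mu>0$, $\varrho$ is a positive measure on $(0,\infty)$, and $\Phi(0)<\infty$. Then there is a positive measure $\nu$ on $(0,\infty)$, of mass at most $1/\mu$, such that
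$$\frac1{\Phi(z)}=\frac1{\Phi(0)}+\int\frac z{z+b}\,\nu(db)=\frac1\mu-\int\frac b{z+b}\,\nu(db). \tag{16}$$

For $p>1$, put $s:=\min\{1/2,(p-1)/2\}$.

**Lemma 13.** The sequence $K^\tau$ has a convolution inverse $W$ with $\|W\|_1\le C$. Let $\epsilon:=\sum_k|W_k|\min\{1,\tau|k|\}$.

(a) If $p>1$, then $\|K^\tau\|_1\le C$, $\epsilon\le C\tau^s$, and $\hat K^\tau(\pi)=\frac{3p-2}{p}m_{p-2}+O(\tau^s)$.

(b) If $p=1$, then $\|K^\tau\|_1=\hat K^\tau(\pi)=L/\pi+O(\ln L)$ and $\epsilon\le C/L^2$. Also, $|W_k|$ is nonincreasing in $|k|\ge1$.

*Proof.* (a) The weighted norm of $c_t$ is $O(t^{-1-s})$. So $K^\tau$ converges to a limit $K^0$ in the weighted algebra as $\tau\to0$, and $\|K^\tau-K^0\|_1\le C\tau^{p-1}$.

We have $|g_t[x,y]|\le\frac12(x^2+t^2)^{-1}+\frac12(y^2+t^2)^{-1}$ and $\langle(4\cos^2\varphi+t^2)^{-1}\rangle\le1/(2t)$. Thus Fubini's theorem applies to (8) and (13), and gives
$$\hat K^0(\xi)=\tfrac32\mu+\big\langle f[2\cos(\varphi+\tfrac\xi2),2\cos(\varphi-\tfrac\xi2)]\cos^2\varphi\big\rangle\ge\tfrac32\mu, \tag{17}$$
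because $f$ is increasing. By Wiener's lemma, $K^0$ is invertible. Hence so is $K^\tau$ for small $\tau$, with an inverse of bounded weighted norm. This gives $\epsilon\le C\tau^s$.

At $\xi=\pi$, the average in (17) equals $m_{p-2}-m_p/4$. The value of $\hat K^0(\pi)$ follows from $m_p=4(p-1)m_{p-2}/p$.

(b) Here $g=\frac2\pi\int_1^\infty g_t\,dt$, so $K^\tau=\mu\delta+\frac2\pi\int_\tau^\infty c_t\,dt$. In particular, $(-1)^kK^\tau_k\ge0$. By (11),
$$\hat K^\tau(\pi+\xi)=\Phi(z):=\mu+\frac2\pi\int_\tau^\infty\frac{t}{\sqrt{4+t^2}}\,\frac{dt}{t^2+z}.$$
So $\|K^\tau\|_1=\Phi(0)=\frac1\pi\ln(1/\tau)+O(1)$.

The function $b/(b+2-2\cos\xi)$ is the symbol of a two-sided geometric distribution $\pi_b$ with variance $2/b$. By (16), the inverse of $K^\tau$ is given by
$$(-1)^kW_k=\delta_k/\mu-\int\pi_b(k)\,\nu(db).$$
This proves the monotonicity and $\|W\|_1\le2/\mu$. It also gives
$$\sum_k|k||W_k|\le\sqrt2\int b^{-1/2}\nu(db)=\frac{\sqrt2}{\pi}\int_0^\infty\Big(\frac1{\Phi(z)}-\frac1{\Phi(0)}\Big)z^{-3/2}dz .$$

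For $z\le\tau$, we have $\Phi(z)\ge cL$ and $\Phi(0)-\Phi(z)\le\frac1{2\pi}\ln(1+z/\tau^2)$. This range contributes $O(1/(\tau L^2))$ to the integral. The range $z>\tau$ contributes $O(\tau^{-1/2})$. Multiplying by $\tau$ gives $\epsilon\le C/L^2$. ∎

Write $u_i=\sum_jW_{i-j}(K^\tau*\tilde u)_j$. For $|j-i|\le d/4$, insert (14) and replace $S_j$ by $S_i$ using (15). Since $\tau d\ge4$, we have $\sum_{|k|>d/4}|W_k|\le\epsilon$. Therefore
$$u_i=-(-1)^i\frac{S_i}{\hat K^\tau(\pi)}+O(\epsilon\tau^p+\mathcal E+T), \tag{18}$$
where $T$ bounds the terms with $|j-i|>d/4$ and may be taken as
$$T:=\|K^\tau\|_1\min\Big\{\epsilon M,\ \|\tilde u\|_1\sup_{|k|>d/4}|W_k|\Big\}.$$

### E. The boundary term

Once $u$ is known to be small enough, $S_i$ can be computed from the free model.

**Lemma 14.** Suppose that $|u_j|\le C/\big(d_j\sqrt{\ln(d_j+1)}\big)$ for all $j$, and let $\Lambda=L^{1/(2p+10)}$. Then
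$$S_i=\frac\gamma2H_p(i)+O(d^{-p}/\Lambda).$$

*Proof.* Let $\rho_i^0$ be the value of $\rho_i$ in the free model. We first show that
$$|\rho_i(t)-\rho^0_i(t)|\le C\Lambda^4L^{-1/2}\qquad\text{for }\ \frac1{d\Lambda}\le t\le\tau. \tag{19}$$

Put $n':=\min\{n,\lfloor d\Lambda^2\rfloor\}$ and delete all edges beyond $n'$. If $n'<n$, this amounts to conditioning on $\eta_{n'+1}=0$. By Lemma 10(b), applied to the edges between $n'/4$ and $n'/2$, it changes $\rho_i$ and $\rho_i^0$ by $O(e^{-c\Lambda})$. So it suffices to prove (19) on the shortened path.

Define $h_0,\dots,h_{n'+1}$ by $h_i=0$ and $h_v+h_{v+1}=u_v$. The law of the matching is unchanged if every edge gets weight one and each unmatched vertex $v$ gets weight $te^{-h_v}$. We estimate
$$D:=\sum_v|e^{-h_v}-1|.$$
Let $\ell:=2d\Lambda^2$ and $x_v:=\min\{v+1,n+2-v,d\}$. The edges $j$ between $v$ and $i$ satisfy $x_v\le d_j\le\ell$, and each value of $d_j$ occurs at most twice. So
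$$|h_v|\le C\sum_{x=x_v}^{\lfloor\ell\rfloor}\frac1{x\sqrt{\ln(x+1)}}\le C\sqrt L .$$
At most $2\sqrt d$ vertices have $x_v<\sqrt d$, and they contribute $O(d^{3/4})$ to $D$. For the others, $|h_v|\le CL^{-1/2}\ln(e\ell/x_v)$, and hence
$$|e^{-h_v}-1|\le|h_v|e^{|h_v|}\le CL^{-1/2}(\ell/x_v)^{1/2}.$$
Summing gives $D\le Cd\Lambda^3L^{-1/2}$. In particular, $tD\le1$.

Now $\rho_i=Y_1Y_2/Y_3$. Here $Y_1,Y_2,Y_3$ are the total weights, in the new weighting, of the path to the left of edge $i$, the path to its right, and the whole path. Each of these paths has at least $d-1$ vertices. The ratio of such a weight to its free value is the free expectation of
$$\prod_v\big(1+(e^{-h_v}-1)\mathbf 1_{\{v\text{ unmatched}\}}\big).$$
Expand the product and use (10). The ratio differs from one by at most
$$\frac{C(e^{tD}-1)}{\min\{1,td\}}\le C(t+1/d)D\le C\Lambda^4L^{-1/2}.$$
This proves (19).

For $t<1/(d\Lambda)$, use $|\rho_i-\rho_i^0|\le1$. Since $L^{1/2}=\Lambda^{p+5}$, replacing $\rho_i$ by $\rho_i^0$ changes $S_i$ by $O(d^{-p}/\Lambda)$.

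On the full path, $\rho_i^0=Z^0_iZ^0_{n-i}/Z^0_{n+2}$. So (9) gives
$$\rho_i^0-\rho^*=\rho^*\,\frac{-\zeta^{i+1}-\zeta^{n+1-i}+\zeta^{n+2}(1+\zeta)}{1-\zeta^{n+3}} .$$
Put $y=2\theta$. We have $\rho^*=\frac12+O(t)$ and
$$\frac{(1-e^{-y})e^{-(n+2)y}}{1-e^{-(n+2)y}}\le\frac1{n+2}.$$
This bounds both the last term of the fraction and the relative effect of replacing $n+3$ by $n+2$ in the denominator. Therefore
$$(-1)^i(\rho_i^0-\rho^*)=\tfrac12R_i(y)+O(t+1/d).$$
Finally, $t^{p-1}dt=(1+O(y^2))\,y^{p-1}dy$, and $R_i(y)\le2e^{-dy}$. Integrating over $0<t<\tau$ thus gives $\frac12H_p(i)+O(\tau^{p+1}+d^{-p}e^{-c\Lambda})$. ∎

### F. Proofs of Theorem 5 and Corollary 6

Each pass through (18) below gives a bound for all indices, which then bounds $M$ in the next pass. We also use $\lambda_i-1=-u_i+O(u_i^2)$.

*Part (a).* Lemma 13(b) gives
$$\sup_{|k|>d/4}|W_k|\le\frac Cd\sum_{d/8\le|k|\le d/4}|W_k|\le\frac{C\epsilon}d .$$
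So $T\le C\|\tilde u\|_1/(dL)$. Estimating the integral in $\mathcal E$ in both ways, we obtain from (18)
$$d\,\Big|u_i+(-1)^i\frac{S_i}{\hat K^\tau(\pi)}\Big|\le C\Big(\frac\Lambda{L^2}+\frac{\|\tilde u\|_1}{L}+\min\Big\{L,\frac{(dM)^2}{\Lambda}\Big\}+e^{-c\Lambda}\Big). \tag{20}$$
By (15), $d|S_i|/\hat K^\tau(\pi)\le C\Lambda/L$.

Taking $\Lambda=L$ gives $d|u_i|\le CL$. Next, suppose that $dM\le CL^\beta$ with $\beta\in\{1,\frac12,0\}$. Taking $\Lambda=L^{\beta+1/2}$ gives $d|u_i|\le CL^{\beta-1/2}$. After these three passes, the hypothesis of Lemma 14 holds, and both $dM$ and $\|\tilde u\|_1$ are $O(L^{-1/2})$.

Now take $\Lambda=L^{1/12}$. The right-hand side of (20) is $O(L^{-13/12})$. Lemmas 13 and 14 give
$$\frac{S_i}{\hat K^\tau(\pi)}=\frac{H_1(i)/\pi+O(1/(d\Lambda))}{L/\pi+O(\ln L)},$$
and (a) follows.

*Part (b).* Take $\Lambda=L^{1/(2p+10)}$ throughout. For $t\ge\tau$,
$$\min\Big\{\frac{M^2}{t^2},\frac1{dt}\Big\}\le\frac Mt(dt)^{-1/2}\le\frac Mt(dt)^{-s}.$$
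Since $p-1-s>0$ and $M\le Cd^{-1/2}$, this gives $\mathcal E\le CMd^{-s}+d^{-p}e^{-c\Lambda}$. By Lemma 13(a), Eq. (18) becomes
$$u_i=-(-1)^i\frac{p\,S_i}{(3p-2)m_{p-2}}+O\big(\tau^{p+s}+\tau^sM+d^{-p}e^{-c\Lambda}\big). \tag{21}$$
So a bound $M\le C\tau^\beta$ improves to $M\le C\tau^{\min\{p,\beta+s\}}$. Starting from $\beta=0$, finitely many passes give $M\le C\tau^p$. Then the error in (21) is $O(d^{-p}/\Lambda)$, and Lemma 14 applies. This proves (b).

*Part (c).* We use an absorption argument in a weighted norm, similar to the one in [7]. Now $f$ is a polynomial, so $K:=\mu\delta+G[f]$ is finitely supported. By (13), $\hat K\ge3\mu/2$. Its inverse therefore satisfies $|W_k|\le Ce^{-2c_0|k|}$ for some $c_0>0$.

Extend $u_j$ and $d_j$ by zero to $\mathbb Z$, and put $X:=\max_je^{c_0d_j}|u_j|$. For $d_j>p$, Taylor's formula in (6) gives
$$|(K*u)_j|\le C\sum_{|l-j|\le p}u_l^2.$$
By (7), $K*u$ is bounded, and $|u_l|\le Cm^{-1/2}$ when $d_l\ge m$. Treating $d_j\ge m+p$ and $d_j<m+p$ separately, we get for every $m\in\mathbb N$ and $j\in\mathbb Z$
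$$|(K*u)_j|\le C(m^{-1/2}X+e^{c_0m})\,e^{-c_0d_j}.$$
Since $|d_j-d_l|\le|j-l|$, convolving with $W$ gives $X\le C(m^{-1/2}X+e^{c_0m})$. A large fixed $m$ yields $X\le C$. This completes the proof of Theorem 5. ∎

*Proof of Corollary 6.* The turnpike is exponential for even $p$ by part (c), and for $p=\infty$ by (1). For all other $p$, parts (a) and (b) give $|\bar\lambda_i-\bar\lambda_{i+1}|\ge c\,d^{-p}/L$ when $C\le d\le n/8$. This rules out an exponential turnpike.

Let $p=1$. For $i\le n/2$ we have $H_1(i)=1/d+O(1/n)$. So
$$\bar\lambda_i/a-1=\frac{(-1)^i}{d\ln(d+1)}+r_i,\qquad\sum_{i\le n/2}|r_i|\le C.$$
By symmetry, $\sum_{i=0}^n|\bar\lambda_i/a-1|=2\ln\ln n+O(1)$. Also $a=1+O(\ln n/n)$, as in Section IV-A. Taking $b=a$ gives the upper bound. For the lower bound, group consecutive indices in pairs and use $|\bar\lambda_i-b|+|\bar\lambda_{i+1}-b|\ge|\bar\lambda_i-\bar\lambda_{i+1}|$. ∎

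### G. Proof of Theorem 7

Suppose that the claim is false. Then, along a sequence $n\to\infty$, there are $\varepsilon_n\to0$ and $b_n$ such that
$$\bar\lambda_i=b_n+o(n^{-2})\qquad\text{uniformly for }d_i\ge\varepsilon_nn.$$
By (3), the $\bar\lambda_i$ are bounded and $b_n\to1$. Let $v^1,\dots,v^k$ be orthonormal eigenvectors of $\bar B$ for $\sigma_1,\dots,\sigma_k$. Cauchy interlacing with the middle third of $\bar B$ gives
$$E_r:=n^2(2-b_n^{1/2}\sigma_r)\le C,\qquad r=1,\dots,k.$$
Comparison with the all-ones vector gives $\sum_{r\le k}\sigma_r\le2k$. Hence $\sigma_r\to2$ for each $r\le k$.

The eigenvalues are simple, so the Lagrange conditions read $\sum_{r\le k}v^r_iv^r_{i+1}=\alpha\bar\lambda_i^{3/2}$. With the eigenvalue equations, this gives
$$\sum_{r\le k}\sigma_r(v_j^r)^2=\alpha(\bar\lambda_{j-1}+\bar\lambda_j),$$
where $\bar\lambda_{-1}=\bar\lambda_{n+1}:=0$. Summing over $j$ shows that $n\alpha\to k$.

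Define $w_r(j/n):=\sqrt n\,v_j^r$ and interpolate linearly. These functions are uniformly bounded. Locally uniformly in $(0,1)$, we have $\sum_rw_r^2\to k$ and, at the grid points,
$$-n^2\big(w_r(x+\tfrac1n)-2w_r(x)+w_r(x-\tfrac1n)\big)=E_rw_r(x)+o(1). \tag{22}$$

The $E_r$ are also bounded below. By the uniform bound on $w_r$, there is a fixed smooth cutoff $\chi$, compactly supported in $(0,1)$, with $\sum_j\chi(j/n)^2(v^r_j)^2\ge1/2$. Multiply (22) by $\chi^2w_r/n$ and sum over the grid. Summation by parts gives
$$\sum_j\chi_j^2w_j(2w_j-w_{j-1}-w_{j+1})\ge-\sum_j(\chi_{j+1}-\chi_j)^2w_jw_{j+1},$$
where subscripts denote values at $j/n$ and $w=w_r$. Hence $E_r\ge-C$.

Pass to a subsequence on which the $E_r$ converge, and keep the same notation for the limits. By (22), we may assume that the $w_r$ and their difference quotients converge locally uniformly. The limits satisfy $-w_r''=E_rw_r$ and $\sum_rw_r^2=k$. By bounded convergence, they are orthonormal in $L^2(0,1)$.

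For $r\ne r'$, summing the eigenvalue equations gives
$$\bar\lambda_j^{-1/2}\big(v^r_{j+1}v^{r'}_j-v^r_jv^{r'}_{j+1}\big)=(\sigma_r-\sigma_{r'})\sum_{l\le j}v^r_lv^{r'}_l .$$
In the limit, $|w_r'w_{r'}-w_rw_{r'}'|\le|E_r-E_{r'}|$. If $E_r=E_{r'}$, the Wronskian vanishes and the two functions are proportional. This contradicts orthonormality, so the $E_r$ are distinct.

Since $k\ge2$, some $E_r$ is nonzero. Then $w_r^2$ contains at least one of the exponentials $\exp(\pm2\sqrt{-E_r}\,x)$ with a nonzero coefficient, and no other $w_{r'}^2$ contains it. So $\sum_rw_r^2$ is not constant, which is a contradiction. ∎

## V. Discussion

The turnpike found in [1] extends to every unitarily invariant norm, but its exponential rate does not. Among the Schatten norms with finite $p$, the rate is set by the singularity of $|x|^p$ at the origin, which lies inside the spectrum of the infinite chain. This singularity produces the factor $\sin(\pi p/2)$ and an alternating boundary term of order $d^{-p}$. At $p=1$, the response of the optimality conditions to an alternating perturbation diverges logarithmically. This reduces the amplitude by the factor $\ln d$, which is not enough to make it summable.

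Some questions remain open. A factor $\ln^2m$ separates the bound (2) from the trace norm example. For individual indices, (2) gives only $|\bar\lambda_i/a-1|=O(d_i^{-1/2})$, and we do not know whether $O(1/d_i)$ holds for all norms. Finally, Theorem 7 is only a lower bound. It would be interesting to find the profile of the solution, in particular when $k$ grows with $n$.
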